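# Logarithmic Gaussian Surface Area for Convex Semialgebraic Sets, with Quasi-Polynomial Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian surface area is the standard tool for agnostic learning with Gaussian inputs. It is $O(\sqrt{\log k})$ for an intersection of $k$ halfspaces (Nazarov) and $O(d)$ for one polynomial inequality of degree $d$ (Kane). For a convex set cut out by $k$ polynomial inequalities, the available dimension-free bound has been the union bound $O(kd)$. We prove that the logarithmic dependence on $k$ holds in every degree: a convex set whose boundary lies in $k$ hypersurfaces of degree at most $d$ has Gaussian surface area at most $110\,d\sqrt{\log_2(2k)}$. The defining polynomials need not be convex or regular in any sense. Such sets in $\mathbb R^n$ are therefore agnostically learnable in time $n^{O(d^2\log(2k)\,\varepsilon^{-2}\log(1/\varepsilon))}$. For fixed degree and accuracy, this lowers the exponent from $\min(k^2,\sqrt n)$ to $\log k$ and nearly matches the statistical-query lower bound. We also bound boundary neighborhoods of every width, extend the result to nonconvex sets with an exterior ball condition, and prove a lower bound of order $\sqrt{d\log(2k)}$. The proof combines Bézout's theorem on random tori with a growth estimate for entire functions.

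## 1 Introduction

Agnostic learning asks for a classifier almost as accurate as the best member of a concept class, with no assumption on the labels. For Gaussian inputs, Klivans, O'Donnell and Servedio (2008) showed that this can be done by bounding the *Gaussian surface area*

$$\Gamma(K)=\int_{\partial K}\varphi\,d\mathcal H^{n-1},\qquad \varphi(x)=(2\pi)^{-n/2}e^{-|x|^2/2}.\tag{1}$$

A class of sets with $\Gamma(K)\le L$ is learnable to constant accuracy in time $n^{O(L^2)}$. The two main dimension-free estimates of $\Gamma$ each have a limitation.

**1. The logarithmic bound needs flat faces.** Nazarov proved that an intersection of $k$ halfspaces has $\Gamma\le\sqrt{2\ln k}+2$ (see Klivans et al., 2008). His argument discards the faces that are far from the origin. On a curved constraint, every tangent plane can be far from the origin while the surface area stays of order one.

**2. The algebraic bound handles one constraint at a time.** Kane (2011) proved that a polynomial threshold function (PTF) of degree $d$ has $\Gamma\le d/\sqrt{2\pi}$. For $k$ constraints this gives $kd/\sqrt{2\pi}$, and hence a learning time exponential in $k^2$.

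These results leave open whether a convex set described by many low-degree inequalities is as easy to learn as a polytope. The class includes intersections of ellipsoids and the feasible regions of second-order cone programs and convex polynomial programs. The best bound we know of in the literature is $\min(kd/\sqrt{2\pi},\,4n^{1/4})$, where the second term is due to Ball (1993). With $k=n$ constraints, it gives running time $n^{O(\sqrt n)}$.

**Contributions.** We answer the question affirmatively for every fixed degree.

- **Curved constraints also cost $\sqrt{\log k}$ (§4.4).** A convex set bounded by $k$ hypersurfaces of degree at most $d$ has $\Gamma=O(d\sqrt{\log(2k)})$ (Theorem 1). Up to constants, this contains both Nazarov's bound and the convex case of Kane's. The same rate holds for boundary neighborhoods of any width (Theorem 2).
- **Convexity can be relaxed (§4.4).** It is enough that every boundary point can be touched from outside by a ball of radius $\tau$. The extra cost is $O(\log(2k)/\tau)$.
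- **Agnostic learning takes quasi-polynomial time (§4.4).** For fixed degree and accuracy the time is $n^{O(\log k)}$ (Corollary 1).
- **The dependence on $k$ is optimal (§4.5).** There are convex examples with $\Gamma\ge c\sqrt{d\log(2k)}$. For fixed $\tau$, the nonconvex term is optimal up to a factor $\log\log k$ (Proposition 2).

**Relation to spectrahedra.** Arunachalam, Regev and Yao (2021) asked whether Nazarov's bound extends from linear to semidefinite programs. They showed that it does not: one $d\times d$ linear matrix inequality can have surface area of order $d^{1/6}$. Theorem 1 shows that such polynomial growth can come only from the degree of the constraints. Their number always enters logarithmically.

## 2 Related Work

**Learning by surface area.** The learning algorithm is the $L^1$ polynomial regression of Kalai, Klivans, Mansour and Servedio (2008). Klivans et al. (2008) bounded its degree by $O(\Gamma^2/\varepsilon^4)$ using an inequality of Ledoux (1994). Pesenti, Slot and Wiedmer (2026) improved this to $O(\Gamma^2\varepsilon^{-2}\log(1/\varepsilon))$, and applied it to single PTFs, polytopes and general convex sets. We use these reductions unchanged. Table 1 compares the geometric estimates.

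*Table 1: Surface area bounds, up to constants, for $k\ge2$. "Exponent" is the power of $n$ in the learning time at constant accuracy.*

| Source | Class | $\Gamma$ | Exponent |
|---|---|---|---|
| Ball (1993) | convex | $n^{1/4}$ | $\sqrt n$ |
| Nazarov, in Klivans et al. (2008) | convex, $k$ linear constraints | $\sqrt{\log k}$ | $\log k$ |
| Kane (2011) and a union bound | $k$ constraints of degree $d$ | $dk$ | $d^2k^2$ |
| This paper | convex, $k$ constraints of degree $d$ | $d\sqrt{\log k}$ | $d^2\log k$ |

**Intersections of nonlinear constraints.** Pseudorandom generators for intersections of PTFs are given by Diakonikolas, Kane and Nelson (2010) in degree two and by Yao and Zhao (2025) in general. Both have seed length polynomial in $k$. Diakonikolas, Kane, Ma, Ren and Tran (2026) study learning intersections of $k$ quadratic PTFs through certificate polynomials of degree $2k$. These works allow arbitrary nonconvex constraints, for which the surface area can be linear in $k$. For polytopes, Nazarov's bound underlies the polylogarithmic invariance principle of Harsha, Klivans and Meka (2013).

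**Tubes and random fields.** Integration along outward normals is the method of Nazarov (2003). Counting zeros on a random circle is the method of Kane (2011), and our tori generalize it. The quantities we integrate are the densities of the Gaussian Minkowski functionals of Taylor (2006). Their appearance as expected determinants in a Kac–Rice computation comes from the proof of the Gaussian kinematic formula (Adler and Taylor, 2007). Bürgisser, Cucker and Lotz (2008) and Lotz (2015) use Bézout's theorem to bound curvature integrals and tube volumes, with factors that depend on the ambient dimension. Studying an entire function through the Fourier coefficients of its log-modulus is classical (Rubel and Taylor, 1968). The new ingredients here are Lemmas 1 and 2 and their combination.

## 3 Method

**Setup.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\mu=\varphi\,\mathcal H^{n-1}$. For a polynomial $p$, write $Z(p)$ for its real zero set and $Z^*(p)=\{p=0,\ \nabla p\ne0\}$. At a point $y$ of a smooth hypersurface with unit normal field $\nu$, put $h=\langle y,\nu\rangle$. Let $\kappa_1,\dots,\kappa_{n-1}$ be the eigenvalues of the shape operator $S=D\nu$. They are nonnegative for the outer normal of a convex set.

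**The normal density in closed form.** The map $(y,t)\mapsto y+t\nu$ has Jacobian $\prod_i(1+t\kappa_i)$. In these coordinates Gaussian measure is $|J_y(t)|\,dt\,d\mu(y)$, where

$$J_y(z)=e^{-hz-z^2/2}\prod_{i=1}^{n-1}(1+\kappa_iz).\tag{2}$$

We treat $J_y$ as an entire function, with $J_y(0)=1$. Reversing $\nu$ replaces $J_y(z)$ by $J_y(-z)$, so $|J_y^{(r)}(0)|$ does not depend on the orientation.

The outward normal rays of a convex set are disjoint. Hence the boundary points with $\int_0^\infty J_y(t)\,dt\ge1/L$ have total $\mu$-measure at most $L$. It remains to bound the measure of the points where $J_y$ decays quickly.

**Why curvature must be kept.** On the sphere of radius $\sqrt n$ we have $h=\sqrt n$, so the exponential in (2) decays within distance $n^{-1/2}$. The product cancels this decay, and $J_y(z)\to e^{-z^2}$ as $n\to\infty$. A dimension-free proof has to capture this cancellation for every polynomial.

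**Why high-order coefficients help.** We will show that one hypersurface of degree $d$ contributes at most $(d\sqrt N)^N$ to $\int|J_y^{(N-1)}(0)|\,d\mu$. Summing over $k$ hypersurfaces multiplies this by $k$. At $N=1$ that is the usual union bound. Once $N\ge\log_2k$, it amounts only to replacing $d$ by $2d$. We therefore use only the Taylor coefficients of order at least $\log_2k$, and prove that they control the decay of $J_y$.

## 4 Theory: Surface Area and Learning

Section 4.1 defines the class, and §4.2–§4.5 give the results. All proofs are in Appendix A.

### 4.1 Setup and assumptions

Fix integers $k,d\ge1$ and a radius $\tau\in(0,\infty]$. Put $m=\lfloor\log_2(2k)\rfloor$, so that $m\ge1$ and $k\le2^m$.

**Assumption 1 (Algebraic boundary and exterior balls).**

- (A1) $K\subset\mathbb R^n$ is the closure of its interior.
- (A2) $\partial K\subset Z(p_1)\cup\dots\cup Z(p_k)$ for nonzero real polynomials $p_j$ of degree at most $d$.
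- (A3) Every point of $\partial K$ lies on the boundary of an open ball of radius $\tau$ disjoint from $K$. For $\tau=\infty$ we require that $K$ be convex.

Condition (A1) is a normalization. Replacing a closed set that satisfies (A2) and (A3) by the closure of its interior preserves both conditions and removes only a null set. We make this replacement without comment. Condition (A2) holds for any Boolean combination of $k$ PTFs of degree at most $d$. Condition (A3) concerns the resulting set, so the individual constraints may be nonconvex or singular.

**Proposition 1 (Normal coordinates).** *Under (A1)–(A3) there are a smooth hypersurface $M\subset\partial K$ and nonzero polynomials $q_1,\dots,q_k$ of degree at most $d$ with the following properties.*

*(i) The set $\partial K\setminus M$ lies in an algebraic set of dimension at most $n-2$. Near each point of $M$, the boundary $\partial K$ coincides with some $Z^*(q_j)$, and $K$ lies on one side of it.*

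*(ii) With the outer normal, $\kappa_i\ge-1/\tau$ on $M$, and*

$$\int_M\int_0^\tau J_y(t)\,dt\,d\mu(y)\le1.\tag{3}$$

### 4.2 Curvature integrals of every order

**Lemma 1 (Dimension-free Bézout bound).** *For every real polynomial $p$ of degree at most $d$ on $\mathbb R^n$ and every integer $N\ge1$,*

$$\int_{Z^*(p)}\big|J_y^{(N-1)}(0)\big|\,d\mu(y)\le\frac12\Big(d\sqrt{2N/\pi}\Big)^N.$$

No convexity is assumed. The case $N=1$ is Kane's bound, with the same constant. The absolute value is inside the integral, so the bound also applies to any part of the hypersurface, in particular the part that lies on $\partial K$.

### 4.3 Decay from the Taylor tail

**Lemma 2 (The tail controls the decay).** *Let $\rho>0$ and let $m\ge1$ be an integer. Let $J$ have the form (2), with $h\in\mathbb R$ and all $\kappa_i\ge-1/\rho$. Define*

$$R=\sum_{r\ge m}\frac{|J^{(r)}(0)|}{r!}\,\rho^r,\qquad \Lambda=\ln\Big(2^{m-1}+\tfrac32R\Big).\tag{4}$$

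*Then $h-\sum_i\kappa_i\le6\Lambda/\rho$, and*

$$J(t)\ge e^{-12\Lambda t/\rho}\qquad\text{for }0\le t\le\rho/2.$$

The lemma makes no assumption on the coefficients of order below $m$. It relies on the location of the zeros of $J$. For comparison, the function $1-az$ has no tail when $m\ge2$, yet it vanishes at $t=1/a$. The condition $\kappa_i\ge-1/\rho$ excludes such zeros.

### 4.4 Surface area and agnostic learning

**Theorem 1 (Surface area).** *Under (A1)–(A3), in every dimension $n$,*

$$\Gamma(K)\le L:=\max\Big\{110\,d\sqrt m,\ \frac{11\,m}{\tau}\Big\}.$$

*In particular, if $K$ is convex then $\Gamma(K)\le110\,d\sqrt{\log_2(2k)}$.*

Invariance principles use the measure of a neighborhood of the boundary. For polytopes, this is bounded by moving the faces in parallel. Parallel surfaces of a curved constraint have higher degree, so a separate argument is needed.

**Theorem 2 (Boundary neighborhoods).** *If $K$ is convex and satisfies (A1)–(A2), then for every $\delta>0$,*

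$$\gamma\{x:\operatorname{dist}(x,\partial K)\le\delta\}\le550\,\delta\,d\sqrt{\log_2(2k)}.$$

For the learning statement, let $f_K$ equal $1$ on $K$ and $-1$ elsewhere.

**Corollary 1 (Agnostic learning).** *Let $n\ge2$ and $\varepsilon\in(0,1/2)$. Let $(X,Y)$ have any law on $\mathbb R^n\times\{\pm1\}$ with $X\sim\gamma$. From i.i.d. examples, $L^1$ polynomial regression returns, with probability at least $2/3$, a classifier $\hat f$ satisfying*

$$\mathbb P\big(\hat f(X)\ne Y\big)\le\inf_K\mathbb P\big(f_K(X)\ne Y\big)+\varepsilon.$$

*The infimum is over all $K$ satisfying Assumption 1. The time and sample size are $n^{O(L^2\varepsilon^{-2}\log(1/\varepsilon))}$. For the convex class this is*

$$n^{O\left(d^2\log(2k)\,\varepsilon^{-2}\log(1/\varepsilon)\right)},$$

*and $X$ may then have any unknown nondegenerate Gaussian law.*

**Remark 1 (Statistical queries).** The class contains all intersections of $k$ halfspaces. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis (2022) prove a lower bound for these when $k\le2^{n^c}$, for a small constant $c$. Any statistical-query learner with small constant excess error needs tolerance $n^{-\widetilde\Omega(\log k)}$ or $2^{n^{\Omega(1)}}$ queries. For fixed $d$ and small fixed $\varepsilon$, our exponent for the convex class is therefore optimal in that model up to powers of $\log\log k$.

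### 4.5 Sharpness: what is proved and what is conjectured

**Proposition 2 (Lower bounds).**

*(i) There is an absolute constant $c>0$ such that, for all $k,d\ge1$, some intersection of $k$ sublevel sets of convex polynomials of degree at most $d$ has $\Gamma\ge c\sqrt{d\log(2k)}$.*

*(ii) Let $\tau<\infty$, and let $l\ge1$ be an integer with $(1+\sqrt{2l}/\tau)^l\le k$. Then the complement of some union of $k$ open balls of radius $\tau$ in $\mathbb R^l$ has $\Gamma\ge l/(2e\tau)$.*

By (i) and Theorem 1, the supremum of $\Gamma$ over the convex class and over all dimensions is $\Theta(\sqrt{\log(2k)})$ for each fixed $d$.

In (ii), for fixed $\tau$ one can take $l$ of order $\log k/\log\log k$. So the second term of Theorem 1 cannot be replaced by $\sqrt{\log k}/\tau$. Taking $l=1$ and $\tau=\sqrt2/(k-1)$ gives surface area of order $k$, so (A3) cannot be dropped.

We do not determine the exact power of $d$, which lies between $1/2$ and $1$. We know no convex example that exceeds (i).

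**Conjecture 1.** *Convex sets satisfying (A1)–(A2) have $\Gamma(K)=O(\sqrt{d\log(2k)})$.*

### 4.6 Proof ideas

*Counting on a torus.* Restrict $p$ to a random $N$-dimensional torus on which every point is a standard Gaussian vector. Count the points where the restriction and $N-1$ of its partial derivatives vanish. Bézout's theorem bounds the number of nondegenerate solutions by $(2d)^N$, whatever $n$ is. The expected count is governed by a random determinant, whose conditional mean at $y$ is exactly $J_y^{(N-1)}(0)$. This gives Lemma 1.

*Reading the decay from a circle.* If $R$ is small, then $J$ is close to a polynomial of degree less than $m$ on $|z|\le\rho$. Its maximum modulus therefore grows by at most $2^m$ between radii $\rho/2$ and $\rho$. This bounds the nonconstant Fourier coefficients of $\ln|J(\rho e^{i\theta})|$ by $O(m)$. The first two coefficients are explicit. They give the linear and quadratic terms of a lower bound on $\ln J(t)$, which is Lemma 2.

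*Combining the two.* In the convex case take $\rho$ of order $\sqrt m/d$. Lemma 1 shows that the points with $R>1/2$ have measure $O(1/\rho)$. Lemma 2 and (3) show that the other points have measure $O(m/\rho)$.

## 5 Examples

**Quadratic and conic programs.** An ellipsoid has quadratic boundary. So does a constraint $|Ax+b|\le\langle c,x\rangle+c_0$, unless it reduces to a halfspace. Any intersection of $k$ such constraints has $\Gamma\le220\sqrt{\log_2(2k)}$, with no dependence on ranks or condition numbers. With polynomially many constraints, the learning time at constant accuracy is $n^{O(\log n)}$.

**Higher degree.** The bound $O(d\sqrt{\log(2k)})$ applies to intersections of $k$ sets of any of the following kinds:

- sublevel sets of convex or quasiconvex polynomials of degree $d$;
- hyperbolicity cones of degree $d$;
- solution sets of strictly feasible $d\times d$ linear matrix inequalities.

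For polynomial $k$, learning remains quasi-polynomial when $d$ is polylogarithmic in $n$.

**Unions of thick regions.** Suppose each of $k$ regions $\{p_j>0\}$ of degree $d$ is a union of open unit balls. The complement of their union satisfies (A3) with $\tau=1$, by taking limits of the balls. The union has surface area $O(d\sqrt{\log(2k)}+\log(2k))$, although neither it nor its complement need be convex.

## 6 Discussion and Limitations

**Limitations.** A factor $\sqrt d$ separates the convex upper and lower bounds, and the constants are not optimized. The degree in (A2) is that of the boundary in the original variables. Projections of higher-dimensional feasible regions can have much larger degree than their descriptions. The learner is improper, since it returns a PTF.

The result has no direct analogue for the Boolean cube based on convexity alone. Adding a large multiple of $|x|^2-n$ makes any quadratic convex without changing its values on the cube.

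## 7 Conclusion

For convex sets of bounded degree, the worst-case Gaussian surface area grows as the square root of the logarithm of the number of constraints, exactly as for polytopes. The feasible regions of convex polynomial programs of fixed degree are therefore agnostically learnable to any fixed accuracy in quasi-polynomial time.

## Appendix A: Proofs

We assume $\partial K\ne\emptyset$, since otherwise the upper bounds are trivial. Besides the area and coarea formulas, we use the following known results.

- **(F1) Bézout's inequality.** A system of $s$ polynomial equations in $s$ unknowns, of degrees at most $d_1,\dots,d_s$, has at most $d_1\cdots d_s$ solutions with nonsingular Jacobian.
- **(F2) Noise sensitivity** (Ledoux, 1994). Let $X,X'\sim\gamma$ be independent, and put $X_\theta=X\cos\theta+X'\sin\theta$ for $0\le\theta\le\pi/2$. Then $\mathbb P(f_K(X)\ne f_K(X_\theta))\le\sqrt{2/\pi}\,\theta\,\Gamma(K)$. The inequality holds with the Gaussian perimeter of $K$, which is at most the integral (1).
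- **(F3) Approximation** (Pesenti et al., 2026). For measurable $f:\mathbb R^n\to\{\pm1\}$, an integer $r\ge1$ and $0\le\theta\le\pi/2$, some polynomial of degree at most $r$ is within $2\,\mathbb P(f(X)\ne f(X_\theta))+\cos^{r+1}\theta$ of $f$ in $L^1(\gamma)$.
- **(F4) Regression** (Kalai et al., 2008, in the $L^1$ form used by Pesenti et al., 2026). Suppose every concept is within $\varepsilon$ of a polynomial of degree at most $r$, in $L^1$ of the input law. Then $L^1$ polynomial regression has excess error $O(\varepsilon)$ with probability at least $2/3$, using time and samples $\operatorname{poly}(n^r/\varepsilon)$.
- **(F5) Parallel sets.** Let $K$ be closed and convex with nonempty interior, and put $K^t=\{x:\operatorname{dist}(x,K)\le t\}$. Then $t\mapsto\gamma(K^t)$ is log-concave (Prékopa, 1973). Its right derivative at $0$ is $\Gamma(K)$ (see Klivans et al., 2008).

### A.1 Proof of Proposition 1

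*Step 1 (the regular part).* Let $P$ be the product of the distinct irreducible real factors of $p_1\cdots p_k$. Assign each factor to one $p_j$ that it divides. This gives $P=q_1\cdots q_k$ with $\deg q_j\le d$. Since $P$ is square-free, the algebraic set $\{P=0,\nabla P=0\}$ has dimension at most $n-2$, and is empty if $n=1$. Put $M=\partial K\cap\{\nabla P\ne0\}$.

At $y\in M$ exactly one $q_j$ vanishes, and its gradient is nonzero. Choose a neighborhood $U$ of $y$ that $Z(P)\cap U=Z^*(q_j)\cap U$ divides into two connected sides. Neither side meets $\partial K$, so each lies in the interior of $K$ or in $K^c$. By (A1), $y$ is a limit of points of both kinds, so there is one side of each kind. Hence $\partial K\cap U=Z^*(q_j)\cap U$, which proves (i).

*Step 2 (disjoint normal segments).* Let $y\in M$ and $0<t<\tau$. By (A3), some open ball of radius $\tau'>t$ is disjoint from $K$ and has $y$ on its boundary. It is tangent to $M$, so its center is $y+\tau'\nu$. Comparing second-order terms gives $\kappa_i\ge-1/\tau'$. We may take $\tau'=\tau$, or let $\tau'\to\infty$ in the convex case, so $\kappa_i\ge-1/\tau$.

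The closed ball of radius $t$ about $y+t\nu$ meets $K$ only at $y$. Thus $y$ is the unique point of $K$ nearest to $y+t\nu$, and $(y,t)\mapsto y+t\nu$ is injective on $M\times(0,\tau)$. Its Jacobian is $\prod_i(1+t\kappa_i)>0$, and $\varphi(y+t\nu)=\varphi(y)e^{-ht-t^2/2}$. The left side of (3) is therefore the Gaussian measure of the image. $\square$

### A.2 Proof of Lemma 1

Put $r=N-1$. Let $X_0,Y_0,\dots,X_r,Y_r$ be independent with law $\gamma$. For $\theta$ in the torus $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$, define

$$x(\theta)=\frac1{\sqrt N}\sum_{a=0}^r\big(X_a\cos\theta_a+Y_a\sin\theta_a\big),\qquad f(\theta)=p(x(\theta)).$$

Let $F=(f,\partial_1f,\dots,\partial_rf):\mathbb T^N\to\mathbb R^N$, where $\partial_a=\partial/\partial\theta_a$. Rotating each pair $(X_a,Y_a)$ preserves its law, so the random field $F$ is stationary.

*Step 1 (counting).* The function $f$ is a polynomial of degree at most $d$ in the $2N$ variables $c_a=\cos\theta_a$ and $s_a=\sin\theta_a$. So is each $\partial_af$, because $\partial_a=c_a\partial_{s_a}-s_a\partial_{c_a}$.

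Fix $v\in\mathbb R^N$ and add the $N$ equations $c_a^2+s_a^2=1$ to the system $F=v$. A solution $\theta$ with $\det DF(\theta)\ne0$ gives a nonsingular solution of the enlarged system. By (F1) there are at most $(2d)^N$ of them. For every box $Q\subset\mathbb R^N$, the area formula now gives

$$\int_{\mathbb T^N}|\det DF(\theta)|\,\mathbf 1\{F(\theta)\in Q\}\,d\theta\le(2d)^N\operatorname{vol}(Q).$$

Take expectations and use stationarity:

$$\mathbb E\big[|\det DF(0)|\,\mathbf 1\{F(0)\in Q\}\big]\le(d/\pi)^N\operatorname{vol}(Q).\tag{5}$$

*Step 2 (derivatives at the origin).* Write $x=x(0)\sim\gamma$ and $g=|\nabla p(x)|$. From now on restrict expectations to $\{g>0\}$, which only decreases the left side of (5).

Let $\nu=\nabla p(x)/g$. Let $h$, $S$ and $J_x$ refer to the level set of $p$ through $x$. Thus $S$ is the restriction of the quadratic form $\nabla^2p(x)/g$ to $\nu^\perp$. Define

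$$\eta_a=\langle\nu,Y_a\rangle,\qquad W_a=Y_a-\eta_a\nu,\qquad \zeta_a=\langle\nu,\sqrt NX_a-x\rangle.$$

The Gaussian vectors $\sqrt NX_a-x$ are uncorrelated with $x$, and have cross-covariances $(N\delta_{ab}-1)I$. Given $x$, the three families are therefore independent, with these laws:

- the $\eta_a$ are independent standard normals;
- the $W_a$ are independent standard Gaussian vectors in $\nu^\perp$;
- the $\zeta_a$ are jointly Gaussian and centered, with $\mathbb E[\zeta_a\zeta_b\mid x]=-1$ for $a\ne b$.

The chain rule gives

$$\partial_af(0)=\frac{g\,\eta_a}{\sqrt N},\qquad \partial_a\partial_bf(0)=\frac1N\Big(Y_a^\top\nabla^2p(x)\,Y_b-\delta_{ab}\,g\,(h+\zeta_a)\Big).$$

When $\eta_1=\dots=\eta_r=0$, the first row of $DF(0)$ is $(g\eta_0/\sqrt N,0,\dots,0)$. In that case

$$|\det DF(0)|=\frac{g|\eta_0|}{\sqrt N}\Big(\frac gN\Big)^r|\det B|,\qquad B=\big(W_a^\top SW_b-\delta_{ab}(h+\zeta_a)\big)_{a,b=1}^r.\tag{6}$$

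An empty determinant equals $1$.

*Step 3 (the mean determinant).* We claim that

$$\mathbb E[\det B\mid x]=J_x^{(r)}(0).\tag{7}$$

Let $A=(W_a^\top SW_b)_{a,b=1}^r$, with principal submatrices $A_I$. Then

$$\det B=\sum_{I\subset\{1,\dots,r\}}\det A_I\prod_{a\notin I}\big(-(h+\zeta_a)\big).$$

A $j\times j$ standard Gaussian matrix has mean squared determinant $j!$. For $|I|=j$, the Cauchy–Binet formula in an eigenbasis of $S$ thus gives $\mathbb E[\det A_I\mid x]=j!\,e_j(\kappa)$, where $e_j$ is the elementary symmetric polynomial. This is the $j$-th derivative at $0$ of $\prod_i(1+\kappa_iz)$.

For a product over $l$ distinct indices, Wick's formula gives

$$\mathbb E\Big[\prod_a\big(-(h+\zeta_a)\big)\,\Big|\,x\Big]=\sum_{0\le u\le l/2}\frac{l!}{(l-2u)!\,u!}\Big(-\frac12\Big)^u(-h)^{l-2u}.$$

This is the $l$-th derivative at $0$ of $e^{-hz-z^2/2}$. Conditional independence and Leibniz's rule prove (7).

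*Step 4 (shrinking the box).* In (5) take $Q=[-\alpha,\alpha]\times[-\beta,\beta]^r$, divide by $(2\beta)^r$, and let $\beta\to0$.

Condition on all variables except $\eta_1,\dots,\eta_r$. The vector $(\partial_af(0))_{a=1}^r$ then has a continuous density, equal to $(N/(2\pi g^2))^{r/2}$ at zero. Also, $\det DF(0)$ is continuous in $\eta_1,\dots,\eta_r$. Fatou's lemma, (6) and $\mathbb E|\eta_0|=\sqrt{2/\pi}$ give

$$2(2\pi N)^{-N/2}\,\mathbb E\big[\mathbf 1\{|p(x)|\le\alpha\}\,g\,|\det B|\big]\le2\alpha\,(d/\pi)^N.$$

By (7) and Jensen's inequality,

$$\frac1{2\alpha}\int_{\{|p|\le\alpha,\ \nabla p\ne0\}}\big|J_x^{(r)}(0)\big|\,|\nabla p(x)|\,\varphi(x)\,dx\le\frac12\Big(d\sqrt{2N/\pi}\Big)^N.$$

Insert a continuous cutoff $0\le\chi\le1$ with compact support in $\{\nabla p\ne0\}$. By the coarea formula, the left side becomes the average over $s\in[-\alpha,\alpha]$ of

$$\int_{\{p=s\}}\chi(x)\,\big|J_x^{(r)}(0)\big|\,d\mu(x).$$

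This integral is continuous in $s$, since $p$ is a submersion near the support of $\chi$. Let $\alpha\to0$, and then let $\chi$ increase to $1$ on $\{\nabla p\ne0\}$. $\square$

### A.3 Proof of Lemma 2

For an entire function $G$, write $\|G\|_s=\max_{|z|=s}|G(z)|$.

*Step 1 (doubling).* Write $J=T+E$, where $T$ is the Taylor polynomial of degree at most $m-1$. Then $\|E\|_\rho\le R$ and $\|E\|_{\rho/2}\le2^{-m}R$. The maximum principle applied to $z^{m-1}T(1/z)$ gives $\|T\|_\rho\le2^{m-1}\|T\|_{\rho/2}$. Hence

$$\|J\|_\rho\le2^{m-1}\big(\|J\|_{\rho/2}+2^{-m}R\big)+R\le e^\Lambda\|J\|_{\rho/2},$$

where the last step uses $\|J\|_{\rho/2}\ge J(0)=1$.

*Step 2 (bounding the Fourier coefficients).* Put

$$u(\theta)=\ln\|J\|_\rho-\ln|J(\rho e^{i\theta})|\ge0.$$

The function $\ln|J|$ is subharmonic, so inside the disc $|z|<\rho$ it is at most its Poisson integral. Apply this at a point of modulus $\rho/2$ where $|J|=\|J\|_{\rho/2}$. The Poisson kernel at that point is at least $1/3$. Therefore

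$$\frac13\cdot\frac1{2\pi}\int_0^{2\pi}u\,d\theta\le\ln\frac{\|J\|_\rho}{\|J\|_{\rho/2}}\le\Lambda.$$

For $l\ge1$ define

$$a_l=\frac1\pi\int_0^{2\pi}\ln|J(\rho e^{i\theta})|\cos(l\theta)\,d\theta=-\frac1\pi\int_0^{2\pi}u(\theta)\cos(l\theta)\,d\theta.$$

Since $u\ge0$, we obtain $|a_l|\le6\Lambda$.

*Step 3 (computing two coefficients).* Let $b_j=\rho\kappa_j$ if $\rho\kappa_j\le1$, and $b_j=1/(\rho\kappa_j)$ otherwise. Then $|b_j|\le1$ and $b_j\le\rho\kappa_j$.

For real $|b|\le1$ we have, in $L^2(d\theta)$,

$$\ln|1+be^{i\theta}|=\sum_{l\ge1}\frac{(-1)^{l-1}b^l}{l}\cos(l\theta).$$

For $c>1$ we have $|1+ce^{i\theta}|=c\,|1+c^{-1}e^{i\theta}|$. Applying these to each factor of (2) gives

$$a_1=-h\rho+\sum_jb_j,\qquad a_2=-\frac12\Big(\rho^2+\sum_jb_j^2\Big).$$

In particular, $h-\sum_j\kappa_j\le-a_1/\rho\le6\Lambda/\rho$.

*Step 4 (the lower bound).* Let $t=s\rho$ with $0\le s\le1/2$. Then $t\kappa_j\ge sb_j\ge-1/2$. Since $\ln(1+w)\ge w-w^2$ for $w\ge-1/2$,

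$$\ln J(t)\ge-h\rho s-\frac{\rho^2s^2}2+\sum_j\big(sb_j-s^2b_j^2\big)\ge sa_1+2s^2a_2.$$

The right side is at least $-6\Lambda(s+2s^2)\ge-12\Lambda s$. $\square$

### A.4 Proof of Theorem 1

Put $\rho=\min\{\sqrt m/(10d),\ \tau\}$, so that $L=11m/\rho$. By Proposition 1, $\Gamma(K)=\mu(M)$ and $\kappa_i\ge-1/\rho$ on $M$. Let $R(y)$ and $\Lambda(y)$ be the quantities (4) for $J_y$.

*Step 1 (the tail is small on average).* Apply Lemma 1 to each $q_j$, and use $N!\ge(N/e)^N$:

$$\int_MR\,d\mu\le\frac k2\sum_{N>m}\Big(d\sqrt{2N/\pi}\Big)^N\frac{\rho^{N-1}}{(N-1)!}\le\frac k{2\rho}\sum_{N>m}N\Big(e\,d\rho\sqrt{\frac2{\pi N}}\Big)^N.$$

For $N>m$, the last bracket is at most $e\sqrt{2/\pi}/10<1/4$, and $k\le2^N$. Hence

$$\int_MR\,d\mu\le\frac1{2\rho}\sum_{N\ge1}N2^{-N}=\frac1\rho.\tag{8}$$

Markov's inequality gives $\mu\{y\in M:R(y)>1/2\}\le2/\rho$.

*Step 2 (the other points).* If $R(y)\le1/2$, then $\Lambda(y)\le m\ln2$. By Lemma 2,

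$$\int_0^{\rho/2}J_y(t)\,dt\ge\frac{\rho\,(1-2^{-6m})}{12\,m\ln2}\ge\frac\rho{9m}.$$

By (3), these points have $\mu$-measure at most $9m/\rho$. Adding the two estimates gives $\Gamma(K)\le(9m+2)/\rho\le L$. $\square$

### A.5 Proof of Theorem 2

Keep the notation of §A.4 with $\tau=\infty$, so that $L=110\,d\sqrt m=11m/\rho$. We prove the bound $5\delta L$. We may assume $\delta L<1$, which implies $\delta\le\rho/(6m)$. The boundary itself has Gaussian measure zero.

*Step 1 (outside $K$).* By (F5) and Theorem 1,

$$\gamma(K^\delta)\le\gamma(K)\exp\big(\delta L/\gamma(K)\big).\tag{9}$$

If $\gamma(K)\ge\delta L$, this gives $\gamma(K^\delta\setminus K)\le(e-1)\delta L$.

Otherwise, dilate $K$ about an interior point until its measure equals $\delta L$. This is possible because the measure increases continuously to $1$. The dilate contains $K$ and satisfies Assumption 1 with the same $k$ and $d$. Applying (9) to it gives $\gamma(K^\delta)\le e\delta L$. In both cases $\gamma(K^\delta\setminus K)\le e\delta L$.

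*Step 2 (singular nearest points are negligible).* For $s>0$, let $K_s$ be the set of centers of closed balls of radius $s$ contained in $K$. It is closed and convex. When it is nonempty, its nearest-point projection $\pi_s$ is Lipschitz.

Suppose $x\in K$ has a nearest boundary point $y$ at distance $t\ge s$. The point of the segment $[y,x]$ at distance $s$ from $y$ belongs to $K_s$. No point of $K_s$ is closer to $y$, so this point is $\pi_s(y)$. Therefore

$$x=y+\frac ts\big(\pi_s(y)-y\big).$$

The points $x$ for which $y\notin M$ thus lie in a locally Lipschitz image of $(\partial K\setminus M)\times\mathbb R$. That set has dimension at most $n-1$, so the image is null. Let $s\to0$ along a sequence. It follows that almost every interior point has its nearest boundary points in $M$.

*Step 3 (inside $K$).* By Step 2, almost every interior point within $\delta$ of $\partial K$ has the form $y-t\nu$, where $y\in M$ is a nearest boundary point and $0<t\le\delta$. A ball of radius $t$ touches $y$ from inside, so $t\kappa_i\le1$ for all $i$. For such $(y,t)$, Lemma 2 gives

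$$0\le J_y(-t)\le\exp\Big(t\Big(h-\sum_i\kappa_i\Big)\Big)\le e^{\Lambda(y)/m}\le2\big(1+R(y)\big).$$

The last step uses $e^\Lambda\le2^m(1+R)$. By the area formula, Theorem 1 and (8), the inner neighborhood has measure at most

$$2\delta\Big(L+\frac1\rho\Big)\le\frac{24}{11}\,\delta L.$$

Finally, $e+24/11<5$. $\square$

### A.6 Proof of Corollary 1

Take $\theta=\varepsilon/(4L)$ and $r=\lceil2\theta^{-2}\ln(2/\varepsilon)\rceil$. By Theorem 1, (F2) and (F3), each $f_K$ has a polynomial approximation of degree at most $r$ with $L^1(\gamma)$ error at most

$$2\sqrt{2/\pi}\,\theta L+e^{-r\theta^2/2}\le\varepsilon.$$

Here we used $\cos\theta\le e^{-\theta^2/2}$. Apply (F4) and rescale $\varepsilon$ by a constant.

Invertible affine maps preserve both the convex class and the polynomials of degree at most $r$. So for the convex class, the same approximation bound holds under every nondegenerate Gaussian law. The algorithm in (F4) does not need to know that law. $\square$

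### A.7 Proof of Proposition 2

**(i)** Let $\xi$ be a standard normal variable with density $\varphi_1$. Choose $a\ge0$ with $\mathbb P(\xi>a)=1/(2k)$. The standard Gaussian tail estimate gives

$$2k\,\varphi_1(a)=\mathbb E[\xi\mid\xi>a]\ge\max\{a,\sqrt{2/\pi}\}\ge c_1\sqrt{\log(2k)}\tag{10}$$

for an absolute constant $c_1>0$.

For a closed convex set $C$ with nonempty interior, the $k$-fold product satisfies $\Gamma(C^k)=k\,\gamma(C)^{k-1}\Gamma(C)$. Also, $(1-1/(2k))^{k-1}\ge1/2$. For $d=1$, the choice $C=(-\infty,a]$ proves the claim.

For $d\ge2$, let $b$ be the largest even integer at most $d$. On $\mathbb R^l$ define the convex polynomial and its sublevel set

$$u_l(x)=\frac{\sum_{i=1}^l(x_i^b-\mathbb E\xi^b)}{\sqrt{l\operatorname{Var}(\xi^b)}},\qquad C_l=\{u_l\le a\}.$$

Fix $\theta\in(0,\pi/2)$ and let $l\to\infty$. By the central limit theorem, $\gamma(C_l)\to1-1/(2k)$. The pair $(u_l(X),u_l(X_\theta))$ converges to standard normals with correlation $\cos\beta:=\operatorname{Corr}(\xi^b,\xi_\theta^b)$, where $\xi_\theta$ is defined as in (F2).

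By the formula of Plackett (1954), such a pair falls on opposite sides of $a$ with probability $\pi^{-1}\int_0^\beta e^{-a^2/(1+\cos s)}\,ds$. Hence (F2) gives

$$\liminf_{l\to\infty}\Gamma(C_l)\ge\frac1{\theta\sqrt{2\pi}}\int_0^\beta e^{-a^2/(1+\cos s)}\,ds.$$

Now let $\theta\to0$. We have

$$2(1-\cos\beta)\operatorname{Var}(\xi^b)=\mathbb E(\xi_\theta^b-\xi^b)^2=(1+o(1))\,\theta^2b^2\,\mathbb E\xi^{2b-2}.$$

Since $\operatorname{Var}(\xi^b)\le(2b-1)\,\mathbb E\xi^{2b-2}$, it follows that

$$\lim_{\theta\to0}\frac{\beta^2}{\theta^2}\ge\frac{b^2}{2b-1}\ge\frac d3.$$

Thus $\liminf_l\Gamma(C_l)\ge\sqrt{d/3}\,\varphi_1(a)$. By (10), the product $C_l^k$ has the required surface area for large $l$.

**(ii)** Choose the $k$ centers independently and uniformly from the ball of radius $\tau k^{1/l}\ge\tau+\sqrt{2l}$ about the origin. Its volume is $k$ times that of a ball of radius $\tau$. Let $U=\{|y|\le\sqrt{2l}\}$, so that $\gamma(U)\ge1/2$ by Markov's inequality.

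A ball of radius $\tau$ has surface-to-volume ratio $l/\tau$. So the expected surface measure of one random sphere has Lebesgue density $l/(k\tau)$ on $U$. A fixed $y\in U$ avoids the other $k-1$ closed balls with probability $(1-1/k)^{k-1}\ge1/e$. A point on one sphere and outside the other closed balls is a regular boundary point of the complement $K$ of the union. Summing over the spheres gives

$$\mathbb E\,\Gamma(K)\ge k\cdot\frac l{k\tau}\cdot\frac1e\cdot\gamma(U)\ge\frac l{2e\tau}.$$

Some choice of centers attains at least this value. $\square$
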